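\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Xs}{X^\star}
\newcommand{\Xh}{\widehat X}
\newcommand{\hh}{\widehat h}
\newcommand{\ut}{\widetilde u}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Exact Sampling Threshold for Nuclear Norm Recovery\\ of Damped Spectrally Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samples of a multichannel sum of damped sinusoids form a low-rank matrix. Missing entries can be filled in by nuclear norm minimization (NNM), and the Missing Data MUSIC algorithm of Li, Mansour and Wakin reads the spectral parameters from the dual solution. Damping makes the matrix coherent, however, and for fixed damping factors the existing guarantees become vacuous as the matrix grows. We ask how much damping NNM tolerates at a given sampling rate. For long records with many channels, we show that exact recovery has a sharp threshold at the sampling probability
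\[
p_c=1-r_1^2r_2^2\cdots r_K^2,
\]
where $r_1,\dots,r_K$ are the damping factors. The threshold contains no logarithm and does not depend on the amplitudes, the frequencies or their separation. Our bounds are non-asymptotic and allow $K\to\infty$ and $p_c\to0$. They also cover growing modes, which identifies the best exponential window. Above the threshold, the dual polynomial locates the parameters exactly. At the threshold, every optimal dual polynomial becomes asymptotically flat on the open unit disc, and for a single mode it stays flat at all lower rates.

\medskip\noindent
\emph{Keywords:} spectral estimation, damped sinusoids, nuclear norm minimization, MUSIC, phase transition.
\end{abstract}

\section{Introduction}

In this paper we study the recovery of $K$ damped sinusoids, recorded on $N$ channels at $M$ equally spaced times, when each sample is kept with probability $p$. Such data occur in modal analysis and magnetic resonance spectroscopy. Li, Mansour and Wakin~\cite{LMW} proposed to apply nuclear norm minimization (NNM) to the $M\times N$ data matrix and to estimate the spectral parameters from the peaks of a dual polynomial. They call this method Missing Data MUSIC (MD-MUSIC). Their bound and their experiments both indicate that recovery becomes harder as the damping increases.

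The known theory does not say how much harder. Incoherence-based guarantees require $p$ to exceed the largest leverage score by at least a logarithmic factor. For fixed damping, the leverage score of the first row does not tend to zero, so these guarantees eventually require $p>1$. We therefore ask the following question.

\begin{quote}
\emph{Does NNM recover a signal with fixed damping from a fixed fraction of its samples as the record and the array grow? If so, what is the smallest fraction?}
\end{quote}

We prove that it does, and that the critical \emph{missing} fraction is $\prod_k r_k^2$. Thus damping is the only spectral feature that matters in the limit. Nearly coincident frequencies cost no more than well separated ones.

The lower bound comes from the first row alone. The main work is to show that all the rows together need no more than the first one. We construct the dual certificate one row at a time, passing each sampling error on to the rows that remain. By shift invariance, the remaining rows always pose the same problem as the original matrix. Errors from different rows are uncorrelated and are passed on in orthogonal directions. Their total size is therefore governed by the largest of their variances, and this is less than one when $p>p_c$.

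Section~\ref{model} gives the model and Section~\ref{prior} reviews earlier work. Section~\ref{main} states the results, which are proved in Section~\ref{proofs}. Section~\ref{examples} works out some examples, and Section~\ref{conc} concludes.

\section{Signal Model}\label{model}

Let $z_k=r_ke^{2\pi\mathrm{i} f_k}$, $k=1,\dots,K$, be distinct nonzero poles. The damped model has $r_k\le1$, but we allow any $r_k>0$. Let $a(z)\in\C^M$ be the vector $(1,z,\dots,z^{M-1})^\top$ scaled to unit norm. The data matrix is
\[
\Xs=\sum_{k=1}^K c_k\,a(z_k)\phi_k^\top\in\C^{M\times N},
\]
where $M>K$, all $c_k\ne0$, and $\Phi=[\phi_1,\dots,\phi_K]$ has rank $K$. Rows are numbered from $0$. Write $\Xs=USV^H$ for a compact singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_K$. The column space is $\UU=\operatorname{span}\{a(z_k)\}$. Put
\[
v_n=V^He_n,\qquad \nu=\max_n\|v_n\|^2\le \sigma_{\min}^{-2}(\Phi)\max_n\sum_k|\phi_{nk}|^2 .
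\]
For mode shapes that are spread over the channels, $\nu$ is of order $K/N$. Note that $\sum_nv_nv_n^H=I$.

Entry $(m,n)$ belongs to the observed set $\Omega$ if $\delta_{mn}=1$, where the $\delta_{mn}$ are independent Bernoulli variables with mean $p\in(0,1]$. The NNM problem and its dual are
\begin{align}
&\min_X\ \|X\|_*\quad\text{s.t.}\quad X_\Omega=\Xs_\Omega, \label{nnm}\\
&\max_Q\ \operatorname{Re}\operatorname{tr}(Q^H\Xs)\quad\text{s.t.}\quad Q=Q_\Omega,\ \|Q\|\le1. \label{dual}
\end{align}
They have the same value. Given a dual solution $Q$, MD-MUSIC returns the points $z$ where $\|Q^Ha(z)\|=1$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. We write $x_{\ge j}$ for $x$ with its entries of index less than $j$ set to zero, and $x_{<j}=x-x_{\ge j}$. For matrices, this notation acts on rows.

\section{Prior Work}\label{prior}

\subsection{Recovery guarantees for NNM}

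The dual certificate method for \eqref{nnm} is due to Cand\`es and Recht~\cite{CR}. Let $\ell_{\max}$ be the largest squared row norm of $U$. The guarantee in \cite[Corollary 4.1]{LMW} needs separated frequencies and a sampling rate at least of order $\ell_{\max}\log^4(MN)$. The best general guarantees, due to Hariri~\cite{Har} and Yan et al.~\cite{Yan}, improve on \cite{DC} and are optimal in order over the class of incoherent matrices. They still need a rate at least of order $\ell_{\max}\log(M+N)$. In our model $\ell_{\max}\ge p_c$ by Lemma~\ref{lev}, so each of these conditions exceeds the true threshold by an unbounded factor.

Coherent matrices can also be handled by adapting the sampling law or by weighting the rows~\cite{CBSW}, again with logarithmic factors. Precise phase transitions for Gaussian measurements are studied in~\cite{DGM}. Conditions on the poles for NNM to complete a Hankel matrix with a fixed missing corner are given in~\cite{DP,GU}.

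\subsection{Erasures in frames and in control}

Projecting the error from an erased frame coefficient onto later coefficients is an idea of Boufounos, Oppenheim and Goyal~\cite{BOG}. Our construction is an unbiased version of it. The form of our threshold is also familiar in control. Elia~\cite{Elia} showed that the critical erasure probability for mean-square stabilization of a single-input plant is $\prod|\lambda|^{-2}$, the product being over the unstable eigenvalues. Neither work concerns matrix completion. A certificate must satisfy a sharp spectral norm bound and exact constraints on both its rows and its columns, and mean-square stability alone gives neither.

We use two further ideas from the literature. One is the averaging argument for shift-invariant spaces in \cite[Proposition 2.2]{Ost}. That paper also treats one-sided filters related to our Lemma~\ref{lev}(a). The other is the leverage-reducing reweighting of Cohen et al.~\cite{Coh}. We prove the versions that we need.

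\section{Main Results}\label{main}

\subsection{The sampling threshold}

Define
\[
\kappa_-=\prod_{k}\min(1,r_k)^2,\qquad \kappa_+=\prod_k\min(1,1/r_k)^2,\qquad p_c=1-\min(\kappa_-,\kappa_+).
\]
When all $r_k\le1$, this is $p_c=1-\prod_kr_k^2$.

\begin{Theorem}\label{thm}
There is an absolute constant $C_0$ such that the following holds for all $\eps,\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that $p_c\le(1-\eps)p$ and
\begin{equation}\label{size}
M\ge C_0\Gamma^3,\qquad \nu\le (C_0\Gamma)^{-80/\eps},\qquad\text{where }\ \Gamma=\frac{K\log(eMN)}{\eps p\beta}.
\end{equation}
Then with probability at least $1-\beta$, the matrix $\Xs$ is the unique solution of \eqref{nnm}, and \eqref{dual} has a solution $UV^H+W$ with $U^HW=0$, $WV=0$ and $\|W\|\le1-\eps/32$. For this solution, and for every solution in the relative interior of the dual optimal set, MD-MUSIC returns exactly $\{z_1,\dots,z_K\}$.
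\item[(b)] Suppose that $p\le(1-\eps)p_c$. Then with probability at least $1-\exp(-\eps^2p_c/(8\nu))$, every solution $\Xh$ of \eqref{nnm} satisfies
\[
\|\Xh-\Xs\|_*\ \ge\ \|\Xs\|_*-\|\Xh\|_*\ \ge\ \eps^2p_c\,\sigma_K/32 .
\]
\end{enumerate}
\end{Theorem}

The poles enter the hypotheses only through $p_c$. Applying the theorem with a suitable fixed $\eps$ and an arbitrary fixed $\beta$ gives the sharp threshold.

\begin{Corollary}\label{cor}
Let $N\to\infty$ with $\nu\le N^{-c}$ for some fixed $c>0$. Suppose that $K\log(eMN)/p$ is both $N^{o(1)}$ and $o(M^{1/3})$. Then
\[
\PP(\Xs\text{ is the unique solution of \eqref{nnm}})\longrightarrow
\begin{cases}1&\text{if }\limsup p_c/p<1,\\ 0&\text{if }\liminf p_c/p>1.\end{cases}
\]
\end{Corollary}

For fixed $K$ and $p$, this covers all record lengths with $\log^3N\ll M\le\exp(N^{o(1)})$. For $M=N$, it covers any $K=N^{o(1)}$ and $p=N^{-o(1)}$. The poles may vary with $N$ and may approach each other at any speed.

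Multiplying row $m$ by $\rho^{-m}$ before solving \eqref{nnm} replaces $z_k$ by $z_k/\rho$ and leaves $\nu$ unchanged. The new $\kappa_-$ is nonincreasing in $\rho$, the new $\kappa_+$ is nondecreasing, and they agree when $\rho^K=\prod_kr_k$. This proves the following.

\begin{Corollary}\label{window}
Among exponential windows $\rho^{-m}$, the threshold is minimized by $\rho=(r_1\cdots r_K)^{1/K}$. Its minimum value is $1-\exp\big(-\sum_k|\log(r_k/\rho)|\big)$.
\end{Corollary}

\subsection{The dual polynomial at and below the threshold}

It was observed in \cite{LMW} that MD-MUSIC can find the poles even when the matrix is not recovered. One might therefore expect its peaks to survive at $p_c$. The next theorem shows that their contrast vanishes there, whichever dual solution is used.

\begin{Theorem}\label{flat}
Fix $K$ and poles with $0<r_k<1$. Let $M\to\infty$, $\nu\to0$ and $p\to p_0$, with $\sigma_1/\sigma_K$ bounded. Suppose either that $p_0=p_c$, or that $K=1$ and $0<p_0<p_c$. Then for every $\bar r<1$,
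\[
\inf_{Q\text{ solves \eqref{dual}}}\ \ \inf_{|z|\le\bar r}\ \|Q^Ha(z)\|\longrightarrow1\qquad\text{in probability.}
\]
\end{Theorem}

In these cases, a test for $\|Q^Ha(z)\|=1$ with any fixed tolerance eventually accepts the whole disc $|z|\le\bar r$.

\section{Proofs}\label{proofs}

We use the matrix Chernoff bounds~\cite{Tropp} in the following form. Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R_0$. For $0\le t\le1$,
\begin{align}
\E Y\succeq\mu I\ &\Longrightarrow\ \PP(\lambda_{\min}(Y)\le\mu/2)\le d\,e^{-\mu/(8R_0)},\label{low}\\
\E Y\preceq\mu I\ &\Longrightarrow\ \PP(\lambda_{\max}(Y)\ge(1+t)\mu)\le d\,e^{-t^2\mu/(3R_0)}.\label{up}
\end{align}

\subsection{Leverage scores of exponential sums}

Let $\mathcal I$ be an interval of times. The \emph{leverage} of $m$ in $\mathcal I$ is the $(m,m)$ entry of the orthogonal projector onto $\{x_{\mathcal I}:x\in\UU\}$. Equivalently, it is the least $\ell$ such that $|x_m|^2\le\ell\|x_{\mathcal I}\|^2$ for all $x\in\UU$. Since the poles are nonzero, the restricted space depends only on the length of $\mathcal I$.

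\begin{Lemma}\label{lev}
(a) The leverage $\ell$ of the left endpoint of $\mathcal I$ satisfies $\ell\ge1-\kappa_-$. If $|\mathcal I|\ge dK+1$ for an integer $d\ge2$, then
\[
\ell\le1-\kappa_-+K(2+\log d)/d .
\]
The same holds for the right endpoint with $\kappa_+$.

(b) If $[m-d,m+d]\subseteq\mathcal I$ for an integer $d\ge0$, the leverage of $m$ is at most $K/(d+1)$.
\end{Lemma}

\begin{proof}
(a) Take the left endpoint to be $0$, and let $P$ be the projector. A vector $h$ supported on $\mathcal I$ is orthogonal to $\UU$ exactly when $g(z)=\sum_m\bar h_mz^m$ vanishes at all the poles. Also, $\|h\|$ is the normalized $L^2$ norm of $g$ on the unit circle.

For $h=e_0-Pe_0$ we have $g(0)=\|h\|^2=1-\ell$. Dividing $g$ by the Blaschke product of the poles in the open unit disc gives $|g(0)|\le\sqrt{\kappa_-}\,\|h\|$. Hence $1-\ell\le\kappa_-$.

For the other bound, let $w_k=\bar z_k$ if $r_k\le1$ and $w_k=1/z_k$ otherwise. Put $t=d^{-1/d}$ and
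\[
g(z)=\prod_{k=1}^K\Big[(1-z/z_k)\sum_{i=0}^{d-1}(tw_kz)^i\Big].
\]
Then $g(0)=1$, $g(z_k)=0$ and $\deg g\le dK$. For $|z|=1$ and $\zeta=w_kz$, we have $|\zeta|\le1$, and the $k$th factor has modulus
\[
\frac1{\min(1,r_k)}\Big|\frac{1-\zeta}{1-t\zeta}\Big|\,|1-t^d\zeta^d|\ \le\ \frac1{\min(1,r_k)}\cdot\frac2{1+t}\Big(1+\frac1d\Big).
\]
Since $2/(1+t)\le t^{-1/2}$, the corresponding $h$ satisfies $\|h\|^2\le\kappa_-^{-1}e^{K(2+\log d)/d}$. On the other hand, $1=h^H(e_0-Pe_0)\le\|h\|\sqrt{1-\ell}$. This proves the bound. Reversing time replaces $z_k$ by $1/z_k$ and gives the statement for the right endpoint.

(b) The projector for an interval of length $d+1$ has trace at most $K$, so some position has leverage at most $K/(d+1)$. Translate that interval so that this position falls on $m$. The translate lies in $\mathcal I$.
\end{proof}

\subsection{A sequential construction}\label{sweep}

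Label the rows $0,\dots,M-1$ in any order. Let $P_j$ be the orthogonal projector onto $\UU_j=\{x_{\ge j}:x\in\UU\}$, and let $\ell_j=(P_j)_{jj}$. Fix $J$ such that $\ell_j<1$ for all $j<J$, and define
\[
h_j=\frac{e_j-P_je_j}{1-\ell_j}\quad(j<J),\qquad h_j=e_j\quad(j\ge J),\qquad \hh_j=\frac{h_j}{\|h_j\|}.
\]
Each $h_j$ vanishes before position $j$ and equals $1$ there. For $j<J$ we have $h_j\perp\UU$ and $\|h_j\|^2=1/(1-\ell_j)$. The space $\UU_j+\C e_j$ has the two orthogonal decompositions $\UU_j\oplus\C h_j$ and $\UU_{j+1}\oplus\C e_j$. Summing the resulting identities between projectors gives
\begin{equation}\label{tele}
P_0+\sum_{i<j}\hh_i\hh_i^H=P_j+\sum_{i<j}e_ie_i^H\qquad(j\le J).
\end{equation}
The right side is a projector, so $\hh_0,\dots,\hh_{J-1}$ are orthonormal.

Consider one column, with mask $D=\operatorname{diag}(\delta_0,\dots,\delta_{M-1})$. Let $\xi_j=\delta_j/p-1$, which has mean $0$ and variance $(1-p)/p$. Given $b\in\C^M$, set
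\begin{equation}\label{rec}
y^0=b,\qquad y^{j+1}=y^j+\xi_j\,y^j_j\,h_j,\qquad \Lambda b=y^M,\qquad \alpha_j=|y^j_j|^2 .
\end{equation}
Step $j$ changes entry $j$ to $\delta_jy_j^j/p$, and later steps leave that entry alone. Hence $\Lambda b$ is supported on the observed positions. The sequence $(y^j)$ is a martingale, so $\E\Lambda b=b$.

Now run \eqref{rec} in each column $n$, with its own mask and with $b_n=Uv_n$. Martingale increments are uncorrelated, so
\begin{equation}\label{cov}
\Sigma_j:=\sum_n\E\,y_n^j(y_n^j)^H=P_0+\sum_{i<j}s_i\hh_i\hh_i^H,\qquad s_i=\frac{1-p}{p}\,\|h_i\|^2\,(\Sigma_i)_{ii}.
\end{equation}

\subsection{Proof for Theorem~\ref{thm}(a)}

Let $L=\log(eMN)$, $A=\lfloor M/4\rfloor$, $J=\lfloor M/2\rfloor$ and $\theta=1-\eps/2$. We take $C_0$ sufficiently large. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

Relabel the rows from the outside in, taking the times in the order $0,M-1,1,M-2,\dots$. The rows with labels at least $j$ then form an interval of times with row $j$ as an endpoint. Lemma~\ref{lev}(a) with $d=\lfloor M/(2K)\rfloor$ gives
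\begin{equation}\label{end}
\ell_j\le p_c+8K^2L/M\le\theta p\qquad(j<J).
\end{equation}
Within the interval of labels at least $i$, row $m\ge i$ has at least $\lfloor(m-i)/2\rfloor$ rows on each side. By Lemma~\ref{lev}(b),
\begin{equation}\label{mid}
(P_i)_{mm}\le\frac{2K}{m-i+1}\quad(m\ge i),\qquad\text{and so}\qquad (P_A)_{mm}\le\frac{8K}M\quad(m\ge J).
\end{equation}

Let $W_0$ be the matrix with columns $\Lambda_nb_n-b_n$, so that $UV^H+W_0$ is supported on $\Omega$. The first lemma is where the exact threshold appears.

\begin{Lemma}\label{var}
$\E\,W_0W_0^H\preceq(1-\eps/4)I$.
\end{Lemma}

\begin{proof}
We have $\E W_0W_0^H=\sum_js_j\hh_j\hh_j^H$. By \eqref{end}, $s_j\le(\Sigma_j)_{jj}/p$ for every $j$. If $j<J$ and $s_i\le1$ for all $i<j$, then \eqref{tele} and \eqref{cov} give $(\Sigma_j)_{jj}\le\ell_j$, and so $s_j\le\theta$. By induction, $s_j\le\theta$ for all $j<J$. By orthonormality, these indices contribute at most $\theta I$. It remains to show that $s_m\le\eps/4$ for $m\ge J$.

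Put $\bar s(i)=\max_{i\le j<J}s_j$. Splitting the sum in \eqref{cov} at $i$ and using \eqref{tele},
\begin{equation}\label{split}
(\Sigma_j)_{mm}\le(P_i)_{mm}+\bar s(i)\,(P_j)_{mm}\qquad(i<j\le J,\ m\ge j).
\end{equation}
Let $d=\lceil64K/(\eps p)^2\rceil$. Taking $m=j\ge i+d$ in \eqref{split} and using \eqref{end} and \eqref{mid}, we obtain
\[
\bar s(i+d)\le\eps^2p/32+\theta\,\bar s(i)\qquad(i+d<J).
\]
Iterate this $T=\lceil(2/\eps)\log(16/(\eps p))\rceil$ times. Since $16/(\eps p)\le M$, we have $Td=O(\Gamma^3)$, and hence $Td\le A$. Therefore $\bar s(A)\le\eps p/16+\theta^T\le\eps p/8$. For $m\ge J$, inequality \eqref{split} now gives
\[
(\Sigma_m)_{mm}=(\Sigma_J)_{mm}\le8K/M+\eps p/8\le\eps p/4.\qedhere
\]
\end{proof}

The columns of $W_0$ can be heavy-tailed. We need slightly more than two moments.

\begin{Lemma}\label{mom}
For every $b\in\C^M$,
\begin{equation}\label{two}
\E\|\Lambda b\|^2\le\frac{2\|b\|^2}{\eps p},\qquad \sum_{j\ge J}\E\alpha_j\le\|b\|^2 .
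\end{equation}
For $b\in\UU$ and $\eta=\eps/20$,
\begin{equation}\label{high}
\E\|\Lambda b-b\|^{2+2\eta}\le\Big(\frac{16\|b\|^2}{\eps p^2}\Big)^{1+\eta}.
\end{equation}
\end{Lemma}

\begin{proof}
Summing over entries gives $\E\|\Lambda b\|^2=p^{-1}\sum_j\E\alpha_j$. Summing over increments gives $\E\|\Lambda b\|^2=\|b\|^2+\frac{1-p}p\sum_j\|h_j\|^2\E\alpha_j$. Hence
\[
\sum_{j<J}\frac{p-\ell_j}{p(1-\ell_j)}\,\E\alpha_j+\sum_{j\ge J}\E\alpha_j=\|b\|^2 .
\]
The coefficients in the first sum are at least $\eps/2$, which proves \eqref{two}.

Now let $b\in\UU$ and $j<J$. Then $y^j\in\UU+\operatorname{span}\{h_i:i<j\}$, so \eqref{tele} shows that $y^j_{\ge j}\in\UU_j$. It follows that $y^j\perp h_j$ and $\alpha_j\le p\|y^j_{\ge j}\|^2$. In particular,
\[
\Delta_j:=\|y^{j+1}_{\ge j+1}\|^2-\|y^j_{\ge j}\|^2=\alpha_j\Big(\frac{\xi_j^2}{1-\ell_j}-\frac{\delta_j}{p^2}\Big).
\]
This equals $\alpha_j/(1-\ell_j)$ when $\delta_j=0$, and it lies in $[-2\alpha_j/p,0]$ when $\delta_j=1$. With $\E_j$ denoting expectation given $\delta_0,\dots,\delta_{j-1}$, we get
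\[
\E_j\Delta_j=-\frac{(p-\ell_j)\alpha_j}{p(1-\ell_j)}\le-\frac{\eps\alpha_j}{2(1-\ell_j)},\qquad \E_j\Delta_j^2\le\frac{5\alpha_j^2}{p(1-\ell_j)}.
\]
Let $Z_j=\|y^j_{\ge j}\|^2+\frac\eps4\sum_{i<j}\alpha_i$. Adding $\eps\alpha_j/4$ to $\Delta_j$ moves its conditional mean towards zero, so
\[
\E_j(Z_{j+1}-Z_j)\le-\frac{\eps\alpha_j}{4(1-\ell_j)},\qquad \E_j(Z_{j+1}-Z_j)^2\le\E_j\Delta_j^2\le\frac{5\alpha_jZ_j}{1-\ell_j}.
\]
For $t\ge-1$ we have $(1+t)^{1+\eta}\le(1+t)(1+\eta t)$. Applying this with $t=Z_{j+1}/Z_j-1$ gives
\[
\E_jZ_{j+1}^{1+\eta}\le Z_j^{1+\eta}+\frac{\alpha_jZ_j^\eta}{1-\ell_j}\Big(5\eta-\frac\eps4\Big)=Z_j^{1+\eta}.
\]
(If $Z_j=0$, then $Z_{j+1}=0$.) Thus $\E Z_J^{1+\eta}\le\|b\|^{2+2\eta}$. Finally, $\|\Lambda b\|^2\le p^{-2}\sum_j\alpha_j\le4Z_J/(\eps p^2)$, and Minkowski's inequality gives \eqref{high}.
\end{proof}

The matrix $W_0$ satisfies $U^HW_0=0$ and $W_0V=0$ only approximately. The next two lemmas allow us to correct it. For one column, let $\GG$ be the event
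\[
\|x_{\ge A}\|^2\le\frac4p\|Dx\|^2\quad\text{for all }x\in\UU .
\]
A nonzero $x\in\UU$ cannot vanish at $K$ consecutive times. So on $\GG$, the mask $D$ is injective on $\UU$.

\begin{Lemma}\label{good}
$\PP(\GG^c)\le\eps p\beta/(32N)$.
\end{Lemma}

\begin{proof}
Let $u_m=U^He_m$, $G_A=\sum_{m\ge A}u_mu_m^H\succ0$ and $\gamma=16K^2L/M$. We first show that
\begin{equation}\label{remez}
\sum_{m\notin\mathcal S}u_mu_m^H\succeq\tfrac12G_A\qquad\text{for every set $\mathcal S$ of at most $K/\gamma$ rows.}
\end{equation}
By \eqref{mid}, the average of $\sum_{m\in\mathcal S,\,m\ge i}(P_i)_{mm}$ over $i=0,\dots,A$ is at most $2K|\mathcal S|L/(A+1)\le1/2$. Choose $i$ for which this sum is at most $1/2$. For every $x\in\UU$, at least half of $\|x_{\ge i}\|^2$ then lies outside $\mathcal S$. This proves \eqref{remez}.

Next put $G(w)=\sum_mw_mu_mu_m^H$, and fix $0<w_*<1$ with $2w_*\|G_A^{-1}\|\le\gamma$. Let $w$ minimize $\log\det G(w)-\gamma\sum_m\log w_m$ over $[w_*,1]^M$. The derivative with respect to $\log w_m$ is $\tau_m-\gamma$, where $\tau_m=w_mu_m^HG(w)^{-1}u_m$. Hence $\tau_m\ge\gamma$ if $w_m<1$, and $\tau_m\le\gamma$ if $w_m>w_*$.

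Since $\sum_m\tau_m=K$, at most $K/\gamma$ weights are less than $1$. By \eqref{remez}, $G(w)\succeq G_A/2$. The choice of $w_*$ then gives $\tau_m\le\gamma$ also when $w_m=w_*$. Apply \eqref{low} to the matrices $\delta_mw_mG(w)^{-1/2}u_mu_m^HG(w)^{-1/2}$. We obtain
\[
U^HDU\succeq\frac p2G(w)\succeq\frac p4G_A
\]
except with probability $Ke^{-p/(8\gamma)}\le Ke^{-C_0\Gamma/128}$. Each of $K$, $N$ and $1/(\eps p\beta)$ is at most $e^\Gamma$, so the lemma follows.
\end{proof}

On $\GG$, let $c(b)$ be the unique vector in $D\UU$ with $U^Hc(b)=U^H(\Lambda b-b)$. Off $\GG$, set $c(b)=0$. Let $\Pi$ be the orthogonal projector onto $\{y:Dy=y,\ y\perp\UU\}$.

\begin{Lemma}\label{corr}
For every $b$ we have $\E\|c(b)\|^2\le32K\|b\|^2/(p^2M)$. Moreover, $\E\,\Pi\succeq\frac{\eps p}8(I-UU^H)$.
\end{Lemma}

\begin{proof}
Let $t=\sum_{j\ge J}\xi_jy_j^je_j$. Since $h_j\perp\UU$ for $j<J$, we have $U^H(\Lambda b-b)=U^Ht$. On $\GG$, write $c(b)=Dx$ with $x\in\UU$. Then
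\[
\|c(b)\|^2=x^Ht=x_{\ge A}^HP_At\le\frac2{\sqrt p}\|c(b)\|\,\|P_At\|.
\]
By \eqref{mid} and \eqref{two}, $\E\|P_At\|^2\le p^{-1}\sum_{j\ge J}(P_A)_{jj}\E\alpha_j\le8K\|b\|^2/(pM)$. This proves the first claim.

For the second, let $b\perp\UU$ be a unit vector. On $\GG$ we have $\Lambda b=\Pi\Lambda b+c(b)$. By Cauchy--Schwarz and \eqref{two},
\[
1=\E\,b^H\Lambda b\le\sqrt{\frac{2\,\E\|\Pi b\|^2}{\eps p}}+\sqrt{\frac{32K}{p^2M}}+\sqrt{\frac{2\,\PP(\GG^c)}{\eps p}} .
\]
Each of the last two terms is at most $1/4$. Hence $\E\|\Pi b\|^2\ge\eps p/8$.
\end{proof}

\paragraph{Four likely events.}
Let $W_1$ have columns $c_n(b_n)$, and let $\tau=\eps\sqrt{\eps p}/288$. On the space $\{F\in\C^{M\times K}:U^HF=0\}$, define
\[
\TT F=\sum_n\Pi_nFv_nv_n^H .
\]
Each of the following events fails with probability at most $\beta/4$.

\emph{(i) The event $\GG$ holds in every column.} This follows from Lemma~\ref{good}.

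\emph{(ii) $\|W_0\|\le1-\eps/16$.} Let $R_0=\eps^2/(256\log(10M/\beta))$, so that $16K/(\eps p^2R_0)=O(\beta\Gamma^3)$. By \eqref{high}, the probability that some column of $W_0$ has squared norm above $R_0$ is at most
\[
K\nu^\eta\Big(\frac{16}{\eps p^2R_0}\Big)^{1+\eta}=O(\beta\Gamma^4\nu^\eta).
\]
This is at most $\beta/10$, because $\nu^\eta\le(C_0\Gamma)^{-4}$. Replace any such columns by zero. The columns remain independent, and the bound of Lemma~\ref{var} remains true. By \eqref{up} with $\mu=1-\eps/4$ and $t=\eps/8$, the modified matrix has squared norm at most $1-\eps/8$, except with probability $Me^{-\eps^2/(256R_0)}=\beta/10$.

\emph{(iii) $\|W_1\|_F\le\tau$ and $\|W_0V\|_F\le\tau$.} Lemma~\ref{corr} gives $\E\|W_1\|_F^2\le32K^2/(p^2M)$. The columns of $W_0$ are independent and centered, so \eqref{two} gives
\[
\E\|W_0V\|_F^2\le\frac2{\eps p}\sum_n\|v_n\|^4\le\frac{2K\nu}{\eps p}.
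\]
By Markov's inequality, the failure probability is $O(\beta\Gamma^3/M+\beta\Gamma^4\nu)$.

\emph{(iv) $\TT\succeq\frac{\eps p}{16}I$.} The summands of $\TT$ are independent positive semidefinite operators of norm at most $\nu$, and $\E\TT F=(\E\Pi)F$. By Lemma~\ref{corr} and \eqref{low}, the failure probability is at most $MKe^{-\eps p/(64\nu)}\le\beta/4$.

\paragraph{The certificate.}
Assume (i)--(iv). Then $U^H(W_0-W_1)=0$. Let $B=(W_0-W_1)V$ and $F=\TT^{-1}B$, and let $W_2$ have columns $\Pi_nFv_n$. Then $U^HW_2=0$, $W_2V=B$, and
\[
\|W_2\|_F^2=\langle F,\TT F\rangle\le\frac{16}{\eps p}\|B\|_F^2\le\frac{64\tau^2}{\eps p}.
\]
Set $W=W_0-W_1-W_2$ and $Q=UV^H+W$. Then $Q$ is supported on $\Omega$, $U^HW=0$, $WV=0$, and
\[
\|W\|\le1-\eps/16+9\tau/\sqrt{\eps p}=1-\eps/32 .
\]
Thus $Q$ is dual feasible with value $\|\Xs\|_*$, so $Q$ and $\Xs$ are both optimal.

\paragraph{Uniqueness.}
We follow \cite[Lemma 3.1]{CR}. Let $H_\Omega=0$ and $H_\perp=(I-UU^H)H(I-VV^H)$. The subgradient inequality and $\operatorname{tr}(Q^HH)=0$ give
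\[
\|\Xs+H\|_*\ge\|\Xs\|_*+(1-\|W\|)\|H_\perp\|_* .
\]
If $\Xs+H$ is optimal, then $H_\perp=0$, so $H=UY+F'V^H$ with $U^HF'=0$. Applying $\Pi_n$ to column $n$ gives $\Pi_nF'v_n=0$. Hence $\TT F'=0$, and $F'=0$ by (iv). Now (i) gives $Y=0$.

\paragraph{The peaks.}
As in \cite[Theorem 4.1]{LMW}, the identity $QQ^H=UU^H+WW^H$ implies
\[
(1-\|W\|^2)\operatorname{dist}^2(a(z),\UU)\le1-\|Q^Ha(z)\|^2\le\operatorname{dist}^2(a(z),\UU).
\]
Any $K+1$ distinct atoms are linearly independent, so the distance vanishes only at the poles. Every dual solution is a subgradient of the nuclear norm at $\Xs$. It therefore has the form $UV^H+W'$ with $U^HW'=0$, $W'V=0$ and $\|W'\|\le1$. A relative interior point of the optimal set is a convex combination of two solutions that gives positive weight to $Q$. For such a point $\|W'\|<1$, and the same argument applies. \qed

\subsection{Proof for Theorem~\ref{thm}(b)}

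We return to the natural row order. For any dual feasible $Q$, the columns of $QV$ have norm at most $1$. Hence
\begin{equation}\label{gap}
\|\Xs\|_*-\operatorname{Re}\operatorname{tr}(Q^H\Xs)=\sum_k\sigma_k\big(1-\operatorname{Re}(U^HQV)_{kk}\big)\ge\frac{\sigma_K}2\|QV-U\|_F^2 .
\end{equation}
By Lemma~\ref{lev}(a), there is $m\in\{0,M-1\}$ such that $u=U^He_m$ has $\|u\|^2\ge p_c$. The unit vector $w=Vu/\|u\|$ satisfies $|w_n|^2\le\nu$. Let $\widehat p=\sum_n\delta_{mn}|w_n|^2$. It has mean $p$ and variance at most $p\nu$. By Bernstein's inequality, $\widehat p\le(1-\eps/2)p_c$ except with probability $\exp(-\eps^2p_c/(8\nu))$.

Row $m$ of $Q$ has norm at most $1$ and is supported on the observed entries, so $|e_m^HQw|\le\sqrt{\widehat p}$. Therefore
\[
\|QV-U\|_F\ge\|u\|-|e_m^HQw|\ge\sqrt{p_c}\,\big(1-\sqrt{1-\eps/2}\big)\ge\eps\sqrt{p_c}/4 .
\]
Insert this in \eqref{gap} for an optimal $Q$, whose value is $\|\Xh\|_*$. \qed

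\subsection{Proof for Theorem~\ref{flat}}

All limits below are in probability and uniform in $Q$. Since $\|a(z)_{\ge m}\|\le|z|^m$, it suffices to show that for every fixed $m$, the first $m$ rows of an optimal $Q$ are asymptotically orthonormal. In Steps 1--3 we assume that $p_0=p_c$.

\paragraph{Step 1: the critical construction.}
Run the construction of Section~\ref{sweep} in the natural order with $J=m$. By Lemma~\ref{lev}(a), $\ell_j\to p_c<1$ for each $j<m$. If $s_i\to1$ for all $i<j$, then \eqref{tele} and \eqref{cov} give $(\Sigma_j)_{jj}\to p_c$, and hence $s_j\to1$. By induction this holds for all $j<m$, so the leading $m\times m$ block of $\Sigma_m$ tends to $I_m$.

Let $g_j\in\C^{1\times N}$ be row $j$ just before step $j$. Let $q_j^*$ be that row just afterwards, so $q^*_{jn}=\delta_{jn}g_{jn}/p$. Let $Q^*$ have rows $q_0^*,\dots,q_{m-1}^*$, followed by zero rows. Each entry of $Q^*Q^{*H}$ or $Q^*V$ is a sum of independent terms, the $n$th of which is bounded by a constant times $\|v_n\|^2$. The constant depends on $m$ and the poles. The variances therefore tend to zero with $\nu$, and
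\begin{equation}\label{crit}
q_i^*q_j^{*H}\to\mathbf 1_{i=j}\quad(i,j<m),\qquad Q^*V-U_{<m}\to0 .
\end{equation}
Also $g_j=e_j^HUV^H+\sum_{i<j}(h_i)_j(q_i^*-g_i)$. By induction, $g_j$ is a linear combination, with bounded coefficients, of $q_0^*,\dots,q_{j-1}^*$ and the rows of $V^H$.

\paragraph{Step 2: rigidity.}
Let $Q$ be dual feasible with rows $q_j$, and suppose that $(QV-U)_{<m}\to0$. We show by induction that $q_j-q_j^*\to0$ for $j<m$.

Assume this for all $i<j$. The positive semidefinite matrix $I-QQ^H$ then has $(i,i)$ entry tending to $0$, so $q_jq_i^H\to0$. By \eqref{crit}, $q_j-q_j^*$ is asymptotically orthogonal to $q_0^*,\dots,q_{j-1}^*$ and to the rows of $V^H$, and hence to $g_j$. Since $q_j-q_j^*$ is supported on the observed entries,
\[
(q_j-q_j^*)q_j^{*H}=p^{-1}(q_j-q_j^*)g_j^H\to0 .
\]
Thus $1\ge\|q_j\|^2=1+\|q_j-q_j^*\|^2+o(1)$, which completes the induction.

\paragraph{Step 3: the case $p_0=p_c$.}
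Let $Q$ be optimal. Compare it with the feasible matrix $Q^*/\max(1,\|Q^*\|)$, constructed with $m'$ rows. By \eqref{gap} and \eqref{crit},
\[
\frac{\sigma_K}2\|QV-U\|_F^2\le\sigma_1\big(\|U_{\ge m'}\|_F^2+o(1)\big).
\]
The poles are fixed inside the disc, so $\|U_{\ge m'}\|_F\to0$ as $m'\to\infty$, uniformly in $M$. Hence $QV-U\to0$, and Step 2 together with \eqref{crit} gives the result.

\paragraph{Step 4: the case $K=1$, $p_0<p_c$.}
Write $\Xs=\sigma_1uv^H$ with $u=a(z_1)$. Put $\rho=\sqrt{1-p_0}\in(r_1,1)$ and $\ut=a(\rho e^{2\pi\mathrm{i} f_1})$. The matrix $\ut v^H$ has threshold $p_0$, so Steps 1 and 2 apply to it. It therefore suffices to show that $x=Qv$ satisfies $x_i-\ut_i\to0$ for each fixed $i$, whenever $Q$ is optimal for $\Xs$.

We have $u_i=\lambda_i\ut_i$, where $\lambda_i=\lambda_0(r_1/\rho)^i$ and $\lambda_0$ has a positive limit. Compare $Q$ with the matrix from Step 1 for $\ut v^H$, using $m'$ rows. This gives $\operatorname{Re}u^H(\ut-x)\le\lambda_{m'}+o(1)$. Since $m'$ is arbitrary, $\operatorname{Re}u^H(\ut-x)\le o(1)$.

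Only columns with an observation in the first $j$ rows contribute to $x_{<j}$. Hence, for fixed $j$,
\begin{equation}\label{hall}
\|x_{<j}\|^2\le\sum_n|v_n|^2\max_{i<j}\delta_{in}=1-(1-p)^j+o(1).
\end{equation}
The right side equals $\|\ut_{<j}\|^2+o(1)$. Setting $\lambda_M=0$ and summing by parts,
\[
2\operatorname{Re}u^H(\ut-x)=\sum_i\lambda_i|\ut_i-x_i|^2+\sum_{j=1}^M(\lambda_{j-1}-\lambda_j)\big(\|\ut_{<j}\|^2-\|x_{<j}\|^2\big).
\]
In the last sum, the terms with $j\le m'$ total at least $-o(1)$ by \eqref{hall}, and the others total at least $-\lambda_{m'}$. It follows that $\sum_i\lambda_i|\ut_i-x_i|^2\to0$, as required. \qed

\section{Examples}\label{examples}

\paragraph{Three damped modes.}
Several experiments in \cite{LMW} use the damping factors $0.92$, $0.98$ and $0.85$. For these values $p_c\approx0.413$, whatever the frequencies. The window of Corollary~\ref{window} has $\rho\approx0.915$ and lowers the threshold to about $0.137$. These are limiting values, and condition \eqref{size} does not cover the small matrices used in those experiments.

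\paragraph{The largest leverage score is not a threshold in general.}
Consider a rank-one matrix $uv^H$ with $\nu\to0$, where $|u_0|^2=|u_1|^2=0.3$ and all other entries of $u$ are small. Recovery requires a dual feasible $Q$ with $Qv=u$. By \eqref{hall} with $j=2$, this forces $p\ge1-\sqrt{0.4}-o(1)\approx0.368$, although every leverage score is at most $0.3$. The sufficiency of the first-row condition thus depends on the exponential structure.

\paragraph{The data remain informative below $p_c$.}
Fix $K$ and any $p>0$, and suppose that every $K$ rows of $\Phi$ are independent. Let $N\to\infty$ and $M/\log N\to\infty$. With probability tending to one, some $K$ columns have their first $K+1$ entries observed. These entries determine the linear recurrence, and hence the poles. Every column also contains $K$ consecutive observed entries, which then determine it. So $p_c$ is a limit of NNM, not of identifiability.

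\paragraph{An exponent of order $1/\eps$ is necessary in \eqref{size}.}
Take $K=1$, $|v_n|^2=1/N$, $p=1/2$ and $r_1^2=(1+\eps)/2$ with $\eps\le1/2$, so that $p_c=(1-\eps)p$. Let $g$ be the least integer with $r_1^{2g}<1/N$, and let $M\ge g$. If some column misses its first $g$ entries, then no feasible $Q$ satisfies $u^HQ=v^H$, and recovery fails. This happens with probability $1-(1-2^{-g})^N$, which is at least a constant times $N^{-O(\eps)}$.

\section{Conclusion}\label{conc}

We have determined the sampling rate at which NNM begins to recover a multichannel sum of damped sinusoids. The rate is $1-\prod_kr_k^2$, and the dual polynomial used by MD-MUSIC loses its contrast at the same rate. Two questions remain. For $K\ge2$ and $p$ strictly below $p_c$, we prove that completion fails, but we do not know whether the dual polynomial stays flat. We have also not optimized the record length in \eqref{size}, and the threshold for shorter records is open.

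\end{document}
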